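# A Short Proof of a Corrected Error Bound for an Iteratively Regularized Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

George and Elmahdy (2010) stated that a projected Newton–Lavrentiev iteration for a monotone ill-posed equation attains the optimal order of accuracy, under a range condition on the derivative, a general source condition and a smallness condition. As printed, the statement is false, because its bound ignores the distance $d_h$ from the solution to the trial space. We give a linear counterexample. Under the same hypotheses we prove the bound with new explicit constants and with a multiple of $d_h$ added. Consequently, for the a priori parameter choice and for the balancing rule with a bounded threshold constant, the claimed order is attained if and only if $d_h$ is at most of that order. The proof rests on one contraction of the intersection of two balls. It needs no majorizing sequence and no solution of a regularized nonlinear equation.

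**Mathematics Subject Classification:** 65J20, 65J15, 47J06

**Keywords:** Monotone operator, Lavrentiev regularization, Projection method, Contraction, Balancing principle

## 1 Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ on $D(F)$. A solution $\hat x$ of

$$F(x)=y \tag{1}$$

is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$. We are given an initial guess $x_0$ and a number $\rho>0$ with $\|x_0-\hat x\|\le\rho$.

Lavrentiev's method (see [11]) replaces (1) by $F(x)+\alpha(x-x_0)=y^\delta$ with $\alpha>0$. Let $P_h$ be the orthogonal projection onto a closed subspace $X_h$, which in practice is finite dimensional. In [5], George and Elmahdy studied the iteration

$$x_{n+1,\alpha}^{h,\delta}=x_{n,\alpha}^{h,\delta}-(P_hF'(P_hx_0)+\alpha I)^{-1}P_h\big[F(x_{n,\alpha}^{h,\delta})-y^\delta+\alpha(x_{n,\alpha}^{h,\delta}-x_0)\big], \tag{2}$$

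started at $x_{0,\alpha}^{h,\delta}=P_hx_0$. Their hypotheses include the following four. All balls are open.

**Assumption 1.1** *For some $r_0>0$, $F$ is defined and Fréchet differentiable on $B_{r_0}(\hat x)$.*

**Assumption 1.2** *We have $x_0-\hat x=\varphi(F'(\hat x))v$ with $\|v\|\le1$. Here $a\ge\|F'(\hat x)\|$, the function $\varphi:(0,a]\to(0,\infty)$ is continuous and strictly increasing, $\varphi(0+)=0$, and*

$$\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le c_\varphi\varphi(\alpha),\qquad \lambda,\alpha\in(0,a].$$

**Assumption 1.3** *For some $k_0>0$, all $x,u\in B_{r_0}(\hat x)$ and all $\xi\in X$, one can write*

$$[F'(x)-F'(u)]\xi=F'(u)\Phi(x,u,\xi),\qquad \|\Phi(x,u,\xi)\|\le k_0\|x-u\|\,\|\xi\|.$$

Put

$$b_h=\|(I-P_h)x_0\|,\qquad \gamma_h=\|F'(P_hx_0)(I-P_h)\|,\qquad \Gamma_h=\|(I-P_h)F'(x_0)\|,$$

and abbreviate $\sigma=b_h+\rho$ and $\kappa=1+\gamma_h/\alpha$.

**Assumption 1.4** ([5], (21)) *There are $\eta_h$ and $r_h\in(0,1)$ with*

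$$\kappa\Big(\frac{k_0}{2}\sigma^2+\sigma\Big)+\frac\delta\alpha\le\eta_h\le\min\Big\{\frac{r_h(1-r_h)}{k_0\kappa},\ r_0(1-r_h)\Big\}. \tag{3}$$

In [5] it is also assumed that $b_h\to0$, and that (3) holds for $P_h=I$ with numbers $\eta,\tilde r$ in place of $\eta_h,r_h$. We shall not need these two conditions. With $q=\max\{\tilde r,r_h\}+k_0b_h/2<1$, the stopping index $n_\delta$ of [5] is the least $n$ with $q^n\le\delta$. The main result of [5] (Theorems 4.1–4.4) is the estimate

$$\|x^{h,\delta}_{n_\delta,\alpha}-\hat x\|\le C_0\Big(\varphi(\alpha)+\frac\delta\alpha\Big),\qquad 0<\alpha\le1, \tag{4}$$

where

$$C_0=\max\Big\{1+b_h+\frac{\eta}{1-\tilde r}+\frac{\Gamma_h+k_0\|F'(x_0)\|b_h}{q-r_h}\,\eta_h,\ (1+k_0r_0)c_\varphi\Big\},$$

together with the resulting rate $O(\psi^{-1}(\delta))$ for an a priori and an adaptive choice of $\alpha$. Here $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$.

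**This result cannot be proved as printed.** The iterates lie in $X_h$, so their error is at least

$$d_h:=\|(I-P_h)\hat x\|,$$

and the hypotheses allow $d_h$ to exceed the right side of (4). Example 6.1 contradicts all four theorems.

We prove, under Assumptions 1.1–1.4 alone, that (4) holds with other constants once a multiple of $d_h$ is added. The iteration, stopping rule and parameter rules of [5] are covered unchanged. Since $d_h$ is also a lower bound, we obtain the claimed rate in every case in which it is true, with the threshold constant kept bounded in the adaptive case.

The argument in [5] passes from the projected iterate to $\hat x$ through an unprojected iterate and two Lavrentiev solutions. It uses two majorizing sequences and results from two other papers. Here the iteration map is extended off $X_h$ so that it remains a contraction, and is then evaluated at $\hat x$.

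Among related works, modified Newton methods for the Lavrentiev equation are analysed under center-type Lipschitz conditions in [1, 12]. Projected Newton-type methods of higher order appear in [2, 8], and the linear regularized Ritz–Galerkin method in [6]. Semenova [10] combines a fixed point iteration with the balancing principle of Pereverzev and Schock [9]. We know of no earlier correction of (4).

Several of our ingredients are known. Viewing the modified Newton method as a contraction is classical. Recursions for the distance to the exact solution are standard for iteratively regularized methods (see [3, 7]). The role of the linear bias, our $z$ below, is emphasized in [4, 11]. Section 4.2 adapts the argument of [9]. What we add is the extension of the map, the two-ball domain that makes (3) sufficient, and the term $d_h$.

Section 2 contains the linear estimates and Section 3 the contraction argument. The error bounds follow in Section 4. Section 5 explains how to choose $h$, Section 6 gives the counterexample, and Section 7 concludes.

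## 2 Preparatory Results

**LEMMA 2.1** *Let $A$ be a bounded monotone linear operator, $P$ an orthogonal projection, $Q=I-P$, $\alpha>0$ and $\kappa=1+\|AQ\|/\alpha$. Then $R=(PA+\alpha I)^{-1}P$ exists, $R=PR=RP$, and*

$$R(A+\alpha I)=P+RAQ, \tag{5}$$

$$\|R\|\le1/\alpha,\qquad \|RAQ\|\le\kappa-1,\qquad \|RA\|\le\kappa. \tag{6}$$

**Proof.** The restriction $S$ of $PA$ to $PX$ is monotone. So $S+\alpha I$ is invertible by the Lax–Milgram lemma, and

$$\|(S+\alpha I)u\|^2\ge\|Su\|^2+\alpha^2\|u\|^2,\qquad u\in PX.$$

On $PX\oplus QX$ the operator $PA+\alpha I$ is triangular, with diagonal blocks $S+\alpha I$ and $\alpha I$. Hence it is invertible and $R=(S+\alpha I)^{-1}P$. The displayed inequality gives $\|R\|\le1/\alpha$ and $\|RAP\|=\|S(S+\alpha I)^{-1}P\|\le1$. Also $R(A+\alpha I)P=P$ and $RQ=0$. The remaining claims follow on writing $I=P+Q$. ∎

Taking difference quotients shows that $F'(x)$ is monotone for every $x\in B_{r_0}(\hat x)$. Put

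$$B=F'(\hat x),\qquad w=x_0-\hat x,\qquad z=\alpha(B+\alpha I)^{-1}w.$$

In Assumption 1.2, $\varphi(B)$ is defined by the spectral theorem, so $B$ is tacitly self-adjoint. The same theorem gives

$$\|z\|\le c_\varphi\varphi(\alpha),\qquad 0<\alpha\le a. \tag{7}$$

The source representation and the self-adjointness of $B$ are used only through (7).

## 3 The Projection Method as a Contraction

Write $P=P_h$, $Q=I-P$, $u_n=x^{h,\delta}_{n,\alpha}$ and $A=F'(u_0)$, and let $R$ be as in Lemma 2.1. Set

$$r=\min\{r_h,1-r_h\}\le\tfrac12,\qquad s=\frac{\eta_h}{1-r},\qquad \Omega=B_s(u_0)\cap B_s(\hat x).$$

Since $r\le r_h$ and $r(1-r)=r_h(1-r_h)$, condition (3) gives

$$\|u_0-\hat x\|\le\sigma<s\le r_0,\qquad \kappa k_0s\le r. \tag{8}$$

Thus $\Omega$ is a convex subset of $B_{r_0}(\hat x)$ that contains both centers. Define $T:\Omega\to X_h$ by

$$T(x)=u_0+R\big[y^\delta-F(x)+A(x-u_0)\big]. \tag{9}$$

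Applying (5) to $x-u_0$ and using $Ru_0=Rx_0$, we can also write

$$T(x)=x-R\big[F(x)-y^\delta+\alpha(x-x_0)\big]-Qx+RAQx. \tag{10}$$

The last two terms vanish on $X_h$, so (2) reads $u_{n+1}=T(u_n)$.

**THEOREM 3.1** *Let Assumptions 1.1, 1.3 and 1.4 hold. Then $\|T'\|\le r$ on $\Omega$ and $T(\Omega)\subseteq\Omega$. The iterates (2) are well defined, and for all $c\in\Omega$ and $n\ge0$,*

$$\|u_n-c\|\le r^n\|u_0-c\|+\frac{\|T(c)-c\|}{1-r}. \tag{11}$$

**Proof.** By (9) and Assumption 1.3, $T'(x)\xi=R(A-F'(x))\xi=-RA\,\Phi(x,u_0,\xi)$. So (6) and (8) give

$$\|T'(x)\|\le\kappa k_0\|x-u_0\|\le r,\qquad x\in\Omega. \tag{12}$$

As $\Omega$ is convex, $T$ is Lipschitz with constant $r$.

We show that $T$ moves each center by at most $\eta_h$. By (10),

$$T(\hat x)-\hat x=R(y^\delta-y)+(\alpha Rw-Q\hat x)+RAQ\hat x. \tag{13}$$

The vector $\alpha Rw$ lies in $X_h$ and has norm at most $\|Pw\|$. By orthogonality,

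$$d_h\le\|\alpha Rw-Q\hat x\|\le\|Pw-Q\hat x\|=\|u_0-\hat x\|\le\sigma.$$

Hence, by (6) and (3),

$$\|T(\hat x)-\hat x\|\le\delta/\alpha+\kappa\sigma<\eta_h. \tag{14}$$

For the other center, integrating the first bound in (12) from $u_0$ to $\hat x$ gives $\|T(u_0)-T(\hat x)\|\le\kappa k_0\sigma^2/2$. From (9) we have $\|T(\hat x)-u_0\|\le\delta/\alpha+\kappa\sigma$. So $\|T(u_0)-u_0\|\le\eta_h$ by (3).

If now $x\in\Omega$ and $c$ is either center, then

$$\|T(x)-c\|\le r\|x-c\|+\|T(c)-c\|<rs+\eta_h=s.$$

Thus $T(\Omega)\subseteq\Omega$. The first inequality in this display holds for every $c\in\Omega$, and iterating it gives (11). ∎

## 4 Error Bounds Under Source Conditions

**THEOREM 4.1** *Let Assumptions 1.1–1.4 hold with $0<\alpha\le a$. Then for all $n\ge0$,*

$$d_h\le\|x^{h,\delta}_{n,\alpha}-\hat x\|\le\sigma r_h^n+\frac{2\delta}{\alpha}+\kappa\big(3c_\varphi\varphi(\alpha)+2d_h\big). \tag{15}$$

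**Proof.** The lower bound holds because $u_n\in X_h$. Since $T'(\hat x)=R(A-B)$, identity (5) gives

$$\alpha Rw=R(B+\alpha I)z=\big(P+RAQ-T'(\hat x)\big)z.$$

So $\|\alpha Rw\|\le(\kappa+r)\|z\|\le\frac32\kappa c_\varphi\varphi(\alpha)$ by (7). Then (13) yields

$$\|T(\hat x)-\hat x\|\le\frac\delta\alpha+\frac32\kappa c_\varphi\varphi(\alpha)+\kappa d_h.$$

Now apply (11) with $c=\hat x$, and use $r\le\min\{r_h,\frac12\}$. ∎

No further hypothesis is needed to control $\kappa$. Indeed, (3) gives $\kappa\rho\le\eta_h\le1/(4k_0\kappa)$, so

$$\kappa\le K:=(4k_0\rho)^{-1/2}. \tag{16}$$

The number $K$ does not depend on $h$, $\alpha$ or $\delta$, and neither does the bound $\sigma<r_0$ in (8). Inserting (16) into (15) gives the corrected form of (4).

**THEOREM 4.2** *Let Assumptions 1.1–1.4 hold with $0<\alpha\le\min\{1,a\}$, and let $r_h^n\le\delta$. Then*

$$\|x^{h,\delta}_{n,\alpha}-\hat x\|\le(2+\sigma)\frac\delta\alpha+K\big(3c_\varphi\varphi(\alpha)+2d_h\big). \tag{17}$$

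The index $n=n_\delta$ of [5] is admissible here, because $r_h\le q$.

### 4.1 A priori choice of the parameter

For $\delta\le a\varphi(a)$, let $\alpha_\delta$ solve $\alpha\varphi(\alpha)=\delta$. Then

$$\varphi(\alpha_\delta)=\delta/\alpha_\delta=\psi^{-1}(\delta).$$

In statements about $\delta\to0$, the operator $F$, the points $\hat x,x_0$, the number $\rho$ and the data of Assumptions 1.1–1.3 are fixed. The quantities $h,n,\eta_h,r_h$ may depend on $\delta$. Putting $\alpha=\alpha_\delta$ in (17) proves the next result.

**THEOREM 4.3** *Let Assumptions 1.1–1.4 hold with $\alpha=\alpha_\delta\le1$, and let $r_h^n\le\delta$. Then*

$$d_h\le\|x^{h,\delta}_{n,\alpha_\delta}-\hat x\|\le(2+\sigma+3Kc_\varphi)\,\psi^{-1}(\delta)+2Kd_h.$$

*If these hypotheses hold as $\delta\to0$, the error is $O(\psi^{-1}(\delta))$ if and only if $d_h=O(\psi^{-1}(\delta))$.*

### 4.2 An adaptive choice of the parameter

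Fix $\mu>1$ and let $\alpha_i=\mu^i\alpha_0$ for $0\le i\le M$, where $\alpha_0>0$ and $\alpha_M\le1$. In [5], $\alpha_0=\sqrt\delta$. If (3) holds at $\alpha_0$, it holds at every larger $\alpha$ with the same $\eta_h$ and $r_h$. Take $n$ with $r_h^n\le\delta$, put $x^{(i)}=x^{h,\delta}_{n,\alpha_i}$, and define

$$k=\max\Big\{i\le M:\ \|x^{(i)}-x^{(j)}\|\le4C\frac{\delta}{\alpha_j}\ \text{ for all } j\le i\Big\}. \tag{18}$$

Here $C$ is any number with $C\ge1+\sigma/2$. The choice $C=C_0$ of [5] qualifies, since $\eta\ge\rho$. The condition $\alpha_0\le\alpha_\delta<\alpha_M$ below restates the hypothesis on the grid in [5, Theorem 4.4].

**THEOREM 4.4** *Let Assumptions 1.1–1.4 hold with $\alpha=\alpha_0$, and let $\alpha_0\le\alpha_\delta<\alpha_M$. Put $E=K(3c_\varphi\psi^{-1}(\delta)+2d_h)$. Then*

$$d_h\le\|x^{(k)}-\hat x\|\le6C\mu\,\psi^{-1}(\delta)+\frac{3\mu}{\mu-1}E. \tag{19}$$

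*If these hypotheses hold as $\delta\to0$ and $C$ stays bounded, the error is $O(\psi^{-1}(\delta))$ if and only if $d_h=O(\psi^{-1}(\delta))$.*

**Proof.** Choose $l$ with $\alpha_l\le\alpha_\delta<\mu\alpha_l$. By (17),

$$\|x^{(i)}-\hat x\|\le2C\delta/\alpha_i+E,\qquad i\le l. \tag{20}$$

If $k\ge l$, then (18) and (20) give

$$\|x^{(k)}-\hat x\|\le6C\delta/\alpha_l+E\le6C\mu\,\psi^{-1}(\delta)+E.$$

If $k<l$, the index $k+1\le l$ fails the test in (18). So for some $j\le k$,

$$4C\frac{\delta}{\alpha_j}<\|x^{(k+1)}-x^{(j)}\|\le2C\Big(1+\frac1\mu\Big)\frac{\delta}{\alpha_j}+2E.$$

Hence $C\delta/\alpha_k\le C\delta/\alpha_j<\mu E/(\mu-1)$, and (20) with $i=k$ gives (19). ∎

### 4.3 The original coefficients

The proof of the corrected main result is complete. We add a variant that is not needed for the rates. The bound in [5, Theorem 4.1] consists of $\delta/\alpha+(1+k_0r_0)c_\varphi\varphi(\alpha)$ and terms that decay geometrically in $n$. These two coefficients can be kept by applying (11) at $p=\hat x+z$, the solution of the linearized Lavrentiev equation with exact data.

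**THEOREM 4.5** *Under the hypotheses of Theorem 4.1,*

$$\|x^{h,\delta}_{n,\alpha}-\hat x\|\le\frac{r_h^n\eta_h}{1-r_h}+\frac\delta\alpha+(1+k_0r_0)c_\varphi\varphi(\alpha)+2\kappa\|(I-P_h)p\|. \tag{21}$$

**Proof.** By the proof of Theorem 3.1, $\|u_{n+1}-u_n\|\le r^n\eta_h$. So $u_n$ has a limit $u\in X_h$, and $\|u_n-u\|\le r_h^n\eta_h/(1-r_h)$. By (11) and (14), $u\in B_{r_0}(\hat x)$. Passing to the limit in (2) gives

$$P[F(u)+\alpha(u-x_0)]=Py^\delta.$$

The same reasoning applies with $y$ in place of $y^\delta$, and produces a map $\bar T$ and a limit $\bar u$. Subtract the two limit equations and take the inner product with $u-\bar u\in X_h$. Monotonicity gives $\|u-\bar u\|\le\delta/\alpha$.

Lemma 2.1, applied to $B$ and the identity projection, gives $\|z\|\le\rho$ and $\|p-x_0\|=\|(B+\alpha I)^{-1}Bw\|\le\rho$. So $p\in\Omega$. Since $\alpha(p-x_0)=-Bz$, formula (10) becomes

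$$\bar T(p)-p=-R\int_0^1\big(F'(\hat x+tz)-B\big)z\,dt-Qp+RAQp.$$

We have $\|RB\|=\|RA-T'(\hat x)\|\le2\kappa$ and $\kappa\|z\|\le\kappa\rho\le\eta_h$. So Assumption 1.3 gives

$$\|\bar T(p)-p\|\le\kappa k_0\|z\|^2+\kappa\|Qp\|\le k_0\eta_h\|z\|+\kappa\|Qp\|.$$

Letting $n\to\infty$ in (11) for $\bar T$, we obtain $\|\bar u-p\|\le k_0r_0\|z\|+2\kappa\|Qp\|$. Finally $\|p-\hat x\|=\|z\|$, and (21) follows from the triangle inequality and (7). ∎

For $P_h=I$, (21) is exactly the bound of [5, Theorem 4.1]. For fixed $\alpha$, its last term tends to zero when $P_h\to I$ pointwise.

## 5 Implementation of the Adaptive Rule

The distance $d_h$ involves the unknown $\hat x$, but it can be bounded in terms of $b_h$ and $\Gamma_h$. We have $\hat x=x_0-z-Bz/\alpha$, and $Bz=F'(x_0)(z+\Phi(\hat x,x_0,z))$ by Assumption 1.3. Under the hypotheses of Theorem 4.1, therefore,

$$d_h\le b_h+\Big(1+(1+k_0\rho)\frac{\Gamma_h}{\alpha}\Big)c_\varphi\varphi(\alpha). \tag{22}$$

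Taking $\alpha=\alpha_\delta$ shows that Theorems 4.3 and 4.4 give the rate $O(\psi^{-1}(\delta))$ whenever $b_h=O(\psi^{-1}(\delta))$ and $\Gamma_h=O(\alpha_\delta)$.

**REMARK 5.1** *Suppose that $x_0\in X_h$ and that $F'(x_0)$ is self-adjoint, as in both numerical examples of [5]. Then $b_h=0$, and $\Gamma_h=\gamma_h\le K\alpha_\delta$ by (16). In this case the condition on $d_h$ in Theorems 4.3 and 4.4 holds automatically.*

### 5.1 Algorithm

The proof of Theorem 4.4 uses only that $k$ passes the test in (18) and that $k+1$ fails it when $k<M$. So (19) also holds for the following procedure.

- Choose $h$ and $\alpha_0$ satisfying (3), and $n$ with $r_h^n\le\delta$.
- For $i=0,1,\dots,M$, compute $x^{(i)}$ by $n$ steps of (2).
- At the first $i$ with $\|x^{(i)}-x^{(j)}\|>4C\delta/\alpha_j$ for some $j<i$, return $x^{(i-1)}$.
- If there is no such $i$, return $x^{(M)}$.

## 6 Example

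**EXAMPLE 6.1** Let $X=\ell^2$ with its standard basis $(e_j)_{j\ge1}$. Define the linear operator $F$ by $Fe_j=2^{-j}e_j$. It is compact, injective, self-adjoint and monotone. Put

$$x_0=\sum_{j\ge1}\frac{e_j}{j},\qquad \hat x=x_0-Fe_1,\qquad y^\delta=y=F\hat x.$$

Assumptions 1.1–1.3 hold with $\varphi(\lambda)=\lambda$, $a=c_\varphi=1$, $\rho=1/2$, $r_0=10$, $\Phi=0$ and $k_0=1/100$. Thus $\alpha_\delta=\psi^{-1}(\delta)=\sqrt\delta$.

For $h=1/N$ let $X_h=\operatorname{span}\{e_1,\dots,e_N\}$. Then $P_h\to I$ pointwise, and

$$\gamma_h=\Gamma_h=2^{-N-1},\qquad (N+1)^{-1/2}<b_h=d_h<N^{-1/2}.$$

Take $N\ge2$, $\delta=4^{-N}$ and $\alpha\ge2^{-N}$. Then $\kappa\le3/2$, $\sigma\le3/2$ and $\delta/\alpha\le1/2$, so the left side of (3) is less than $3$. Hence (3) holds with $\eta_h=3$ and $r_h=1/4$. Its version for $P_h=I$ holds with $\eta=3$ and $\tilde r=1/2$. Moreover $1/2<q<0.51$ and $C_0<12$. The grid with $\alpha_0=\sqrt\delta$, $\mu=2$ and $M=N-1$ satisfies $\alpha_0=\alpha_\delta<\alpha_M<1\le\mu\alpha_M$.

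All hypotheses of [5, Theorems 4.1–4.4] are therefore met. Those theorems assert the following bounds on the error:

- Theorem 4.1, with $\alpha=\alpha_\delta$ and $n\to\infty$: $2.1\cdot2^{-N}$.
- Theorem 4.2, with $\alpha=\alpha_\delta$: $2C_0\sqrt\delta<24\cdot2^{-N}$.
- Theorem 4.3: $O(2^{-N})$.
- Theorem 4.4: $6C_0\mu\sqrt\delta<144\cdot2^{-N}$.

However, every element of $X_h$ is at distance more than $(N+1)^{-1/2}$ from $\hat x$. The three explicit bounds fail for every $N\ge9$, and the rate fails as $N\to\infty$.

**REMARK 6.2** *The error in [5] occurs in equation (28), in the proof of Theorem 3.3. With $L=F'(x_0)$, the correct resolvent identity is*

$$R-(L+\alpha I)^{-1}=(L+\alpha I)^{-1}(L-PA)R-(L+\alpha I)^{-1}Q.$$

*The last term is omitted there, and its contribution need not tend to zero as $n\to\infty$.*

## 7 Concluding Remarks

Under Assumptions 1.1–1.4, the error of (2) is at most a geometrically decaying term plus twice the distance by which $T$ moves the exact solution. Identity (13) splits that distance into noise, regularization error and approximation error. The last of these is missing from [5] and cannot be dropped. Once it is restored, Theorems 4.3 and 4.4 determine, under their stated hypotheses, exactly when the method attains the order $\psi^{-1}(\delta)$.

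## References

[1] I. K. Argyros and S. George, Expanding the applicability of a Newton-Lavrentiev regularization method for ill-posed problems, Mathematica 55(2) (2013), 103–111.

[2] I. K. Argyros and S. George, Expanding the applicability of an iterative regularization method for ill-posed problems, J. Nonlinear Var. Anal. 3(3) (2019), 257–275.

[3] B. Blaschke, A. Neubauer and O. Scherzer, On convergence rates for the iteratively regularized Gauss–Newton method, IMA J. Numer. Anal. 17 (1997), 421–436.

[4] R. I. Boţ and B. Hofmann, Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space, arXiv:1607.05737 (2016).

[5] S. George and A. I. Elmahdy, An iteratively regularized projection method for nonlinear ill-posed problems, Int. J. Contemp. Math. Sciences 5(52) (2010), 2547–2565.

[6] U. Hämarik, On the parameter choice in the regularized Ritz-Galerkin method, Proc. Estonian Acad. Sci. Phys. Math. 42(2) (1993), 133–143.

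[7] P. Mahale and M. T. Nair, Iterated Lavrentiev regularization for nonlinear ill-posed problems, ANZIAM J. 51 (2009), 191–217.

[8] S. Pareth and S. George, Projection scheme for Newton-type iterative method for Lavrentiev regularization, Commun. Comput. Inf. Sci. 305 (2012), 302–310.

[9] S. V. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, SIAM J. Numer. Anal. 43(5) (2005), 2060–2076.

[10] E. V. Semenova, Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators, Comput. Methods Appl. Math. 10(4) (2010), doi:10.2478/cmam-2010-0026.

[11] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, Inverse Problems 18(1) (2002), 191–207.

[12] V. Vasin and S. George, An analysis of Lavrentiev regularization method and Newton type process for nonlinear ill-posed problems, Appl. Math. Comput. 230 (2014), 406–413.
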